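# On the Convergence Rate of the Cross-Entropy Method with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cross-entropy method with memory moves its sampling distribution towards the $K$ best solutions found so far. We study it on binary vectors of length $n$, with independent components, no lower bound on the probabilities, and ties resolved in favour of earlier solutions. Sample sizes and smoothing parameters may be chosen by any adaptive rule.

For $K=1$ we prove that the method is at most quasi-polynomially better than blind search on every instance with an integer objective of bounded differences. If one component changes the objective by at most $\Delta$, then $T\ge n$ samples hit a given set with probability at most $1/T$ plus $\exp(O(\Delta^2\log n\log^3T))$ times the density of the set.

For linear objectives with bounded nonzero integer coefficients we determine how much a larger memory helps. The logarithm of the optimal running time is $(n/K^2)^{1/3}$, up to powers of $\log n$, for $K=1$ and for $\log^{10}n\le K\le\sqrt n$. The least memory size that permits polynomial time is $n^{1/2+o(1)}$.

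**Keywords:** combinatorial optimization, convergence rate, cross-entropy, memory size.

## 1 Introduction

The *cross-entropy (CE)* method of Rubinstein [14] repeatedly samples solutions and shifts the sampling distribution towards the best of them. Margolin [11] described a general version in which the $K$ best earlier solutions take part in each update. For $K=1$ he proved convergence to the optimum for two modifications, following Gutjahr's analysis of ant algorithms [7]. The first, GBCE/CM, uses decreasing smoothing parameters and corresponds to Gutjahr's GBAS/tdev. The second bounds the probabilities from below. Margolin left open the convergence rate and the error after a given number of iterations.

Algorithms with lower bounds on the probabilities are now known to solve simple problems in polynomial time [8], [13]. Much less is known about the first modification. Manthey, van Rhijn, Safari and Vredeveld [10] gave a general exponential upper bound for GBAS/tdev. They also proved a superpolynomial lower bound for a related algorithm, on a specially constructed instance and for power-law parameters. Further asymptotic results on the CE method appear in [3], [16]. For algorithms without memory, the random loss of component values, known as genetic drift, has been quantified in [4], [15].

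In this paper we answer Margolin's questions for the first modification on binary vectors, with ties resolved in favour of earlier solutions. There are two results.

The first concerns $K=1$ and holds on *every* instance with an integer objective of bounded differences, under *every* choice of the parameters. For example, on any graph of bounded degree without isolated vertices, $\exp(n^{1/3-\varepsilon})$ samples produce, with high probability, only cuts containing at most a fraction $1/2+o(1)$ of the edges. This holds even if the graph is bipartite.

The second is a trade-off between time and memory on linear objectives with bounded nonzero integer coefficients. Polynomial time is possible for $K\ge\sqrt{n\log n}$ and impossible for $K=o(\sqrt n/\log^3n)$.

The proofs use several known ideas. Counting the possible histories of an algorithm is standard in black-box complexity [5]. Lemma 3.1 is a variant of Bonami's hypercontractive inequality [2], and the use of bounded ratios to obtain constants independent of the bias goes back to work such as [1]. Lemma 4.1 follows ancestral lines as in Kingman's coalescent [9]. The control of genetic drift in Theorem 4.2 follows [4].

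Section 2 describes the algorithm and proves a counting lemma. Section 3 treats one stored solution, and Section 4 treats general memory sizes.

## 2 The Cross-Entropy Method with Memory

We minimize a function $L$ on $\{0,1\}^n$. A vector $P\in[0,1]^n$ is identified with the product distribution under which component $i$ equals 1 with probability $P(i)$. Let $1\le K\le n$.

**Algorithm 2.1 CE Algorithm with Memory Size $K$:**

***Step 1.*** *Set $P=(1/2,\dots,1/2)$.*

***Step 2.*** *Choose $N\ge1$ ($N\ge K$ in the first iteration) and generate $N$ solutions independently from $P$. Store the $K$ best solutions generated so far, counted with multiplicity. Among solutions of equal value prefer the earlier ones. Let $\bar Y$ be the average of the stored solutions.*

***Step 3.*** *Choose $\alpha\in[0,1)$, replace $P$ by $(1-\alpha)P+\alpha\bar Y$, and return to Step 2.*

A *control* is any rule for choosing $N$ and $\alpha$. It may be randomized and may depend on $n$, $K$, $L$ and the whole past of the run.

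**Remark 2.1** *Consider the construction graph made of $n$ consecutive two-way branchings. After normalizing the two weights at each branching, which only changes the smoothing parameters, GBAS/tdev becomes Algorithm 2.1 with $K=1$. So does GBCE/CM when $L$ is injective. When distinct solutions tie for the best value, GBCE/CM averages them, and our results do not cover that rule. See, however, Corollary 3.2.*

Time is measured by the number of generated solutions $X_1,X_2,\dots$, and $P_t$ denotes the distribution from which $X_t$ is drawn. We consider only the first $T\ge n$ solutions and write
$$\ell=\log T .$$
Throughout, $n$ is sufficiently large, and $C,c$ denote positive constants that may change from line to line.

Call $X_t$ a *record* if $t\le K$ or if $L(X_t)$ is strictly less than the $K$-th smallest earlier value. We regard the memory as $K$ cells. The first $K$ records fill them, and each later record immediately overwrites a cell with the largest value.

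Let $Y_j$ be the $j$-th record and $Q_j$ the distribution from which it was drawn. Let $\mathcal M_j$ be the set of indices of the records stored just after $Y_j$ appears. Then
$$Q_1=(1/2,\dots,1/2),\qquad Q_{j+1}=(1-\delta_j)Q_j+\frac{\delta_j}{K}\sum_{k\in\mathcal M_j}Y_k, \tag{2.1}$$
where $1-\delta_j$ is the product of the factors $1-\alpha$ used between $Y_j$ and $Y_{j+1}$. In particular, $\delta_j=0$ for $j<K$.

A *trace of length $m$* consists of $Y_1,\dots,Y_{m-1}$ and one more solution, generated after $Y_{m-1}$ and not later than $Y_m$ (if $Y_m$ exists). It satisfies (2.1), with $\delta_{m-1}$ accumulated up to its last solution.

Put $D=2T^4$ and round each $\delta_j$ towards $1/2$ to a multiple $\hat\delta_j$ of $1/D$. The *script* of the trace is the list $(\hat\delta_j,\mathcal M_j)_{j<m}$.

Every script defines a *free chain*. In it, $\hat Q_j$ follows (2.1) with $\hat\delta_j$ in place of $\delta_j$, and $Y_j$ is simply drawn from $\hat Q_j$. The free chain does not involve $L$. Its $n$ components are independent and identically distributed, and by symmetry each $Y_j$ is uniform on $\{0,1\}^n$.

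**Lemma 2.1** *Let $m\le T$. To each script of length $m$ assign a set of sequences $(y_1,\dots,y_m)$ that has probability at most $\varepsilon$ in its free chain. Then, with probability at least $1-T^{9m}\varepsilon$, no trace of length $m$ belongs to the set assigned to its script.*

**Proof**

The rounding gives $\delta_j\le(1+2/D)\hat\delta_j$ and $1-\delta_j\le(1+2/D)(1-\hat\delta_j)$. If $Q_j$ and $\hat Q_j$ are computed from the same solutions, induction gives
$$Q_j(i)\le(1+2/D)^j\hat Q_j(i),\qquad 1-Q_j(i)\le(1+2/D)^j(1-\hat Q_j(i)),$$
and also
$$|Q_j(i)-\hat Q_j(i)|\le j/D. \tag{2.2}$$

Fix times $t_1<\dots<t_m$, a script, and vectors $y_1,\dots,y_m$. If the past before $t_j$ agrees with these data, the conditional probability of $X_{t_j}=y_j$ is at most $(1+2/D)^{nm}$ times the probability of $y_j$ under $\hat Q_j$. Hence a trace with these data occurs with probability at most $(1+2/D)^{nm^2}\le e$ times the free probability of $(y_1,\dots,y_m)$.

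There are at most $(TDK)^m$ choices of times and scripts, and $e(TDK)^m\le T^{9m}$. □

## 3 Convergence Rate with One Stored Solution

In this section $K=1$ and all constants are absolute.

**Theorem 3.1** *Let $L$ be integer-valued, and let a change of one component change $L$ by at most $\Delta\ge1$. Then, for every control, every $T\ge n$ and every $A\subset\{0,1\}^n$,*
$$\mathbb P\{X_t\in A\text{ for some }t\le T\}\le\frac1T+\exp\left(C\Delta^2\log n\,\log^3T\right)\frac{|A|}{2^n}. \tag{3.1}$$

We may assume $\Delta^2\ell^3\le n$, since otherwise (3.1) is trivial. We first show that new records keep appearing only if the algorithm gives substantial weight to individual solutions. These weights soon freeze almost all components, and Lemma 2.1 limits what can be learned before then.

**Lemma 3.1** *Let $\psi:\{0,1\}^n\to(0,1]$ change by a factor of at most $e$ when one component changes. Put $G(P)=-\log\mathbb E_P\psi$. If $X$ is drawn from $P$, then for $\delta\in[0,1]$ and $\lambda>0$, with probability at least $1-e^{-\lambda}$,*
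$$G((1-\delta)P+\delta X)\ge(1-8\delta)G(P)-2\delta\lambda .$$

**Proof**

Since $G\ge0$, we may assume $0<\delta<1/8$. Put $q=1/(2\delta)$ and $r=1/(1-3\delta)$, so that $1<r<q$.

First let $g$ be a positive function of one component, with $\mathbb Eg=1$, whose two values have ratio at most $e$. Then $g\le e$. Put $h=g-1$. Since $e^y\le1+y+y^2$ for $y\le1$,
$$\log\|1+\delta h\|_q\le2\delta\log\mathbb Ee^{h/2}\le\tfrac{\delta}{2}\,\mathbb Eh^2 .$$
Jensen's inequality and Taylor's formula give
$$\log\|g\|_r\ge(1-1/r)\,\mathbb E\,g\log g\ge\tfrac{3\delta}{2e}\,\mathbb Eh^2 .$$
Thus the operator $Ug=\delta g+(1-\delta)\mathbb Eg$ satisfies $\|Ug\|_q\le\|g\|_r$.

Let $U_i$ be this operator acting on component $i$. Write $x=(x_1,x')$ and $\varphi=U_2\cdots U_n\psi$. Averaging preserves the bound on ratios. The one-component inequality, Minkowski's inequality and induction on $n$ therefore give
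$$\|U_1\varphi\|_q\le\big\|\,\|\varphi\|_{r,x_1}\big\|_{q,x'}\le\big\|\,\|\varphi\|_{q,x'}\big\|_{r,x_1}\le\|\psi\|_r\le(\mathbb E_P\psi)^{1-3\delta}.$$
Since $U_1\varphi(x)=\mathbb E_{(1-\delta)P+\delta x}\psi$, Markov's inequality for $(U_1\varphi)^q$ completes the proof. □

**Lemma 3.2** *Under the assumptions of Theorem 3.1 there is an integer $R$, with $\ell\le R\le C\Delta\ell$, such that with probability at least $1-1/(2T)$ all record indices $a<b$ satisfy*
$$b-a\le R\Big(1+\sum_{j=a}^{b-1}\delta_j\Big). \tag{3.2}$$

**Proof**

For a value $\gamma$ of $L$ define
$$\psi_\gamma(x)=\min\left(1,e^{(\gamma-1-L(x))/\Delta}\right),\qquad G(P,\gamma)=-\log\mathbb E_P\psi_\gamma .$$
The function $\psi_\gamma$ equals 1 on $\{L<\gamma\}$ and satisfies the assumption of Lemma 3.1. Put $\gamma_j=L(Y_j)$ and $\lambda=10\ell$.

There are at most $\Delta n+1\le2T^2$ values of $L$. Except with probability $O(T^{-3})$, the following hold for all $t\le T$:

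- $P_t\{L\le L(X_t)\}\ge e^{-\lambda}$;
- the inequality of Lemma 3.1 holds for $P_t$ and $X_t$, for every $\psi_\gamma$ and every $\delta$ that is a multiple of $T^{-4}$.

The first property gives $0\le G(Q_j,\gamma_j)\le\lambda+1$. Each partial derivative of $G$ in $P$ is at most $e-1$ in absolute value. The second property therefore gives
$$G(Q_{j+1},\gamma_j)\ge G(Q_j,\gamma_j)-(10\lambda+8)\delta_j-2T^{-3}. \tag{3.3}$$

Next we show that records increase $G$. Call $j\ge2$ *good* if
$$Q_j\{L<\gamma_j\}\le\tfrac12Q_j\{L<\gamma_{j-1}\}.$$
Given the past and the occurrence of a record, $Y_j$ has distribution $Q_j$ conditioned on $L<\gamma_{j-1}$. So $j$ is good with conditional probability at least $1/2$. By Hoeffding's inequality, except with probability $T^{-3}$, any $k\ge40\ell$ consecutive indices include at least $k/4$ good ones.

We have $\psi_{\gamma_j}\le\psi_{\gamma_{j-1}}$ everywhere. Because $L$ is integer-valued, $\psi_{\gamma_j}\le e^{-1/\Delta}\psi_{\gamma_{j-1}}$ on $\{L\ge\gamma_j\}$. If $j$ is good, this set carries at least half of $\mathbb E_{Q_j}\psi_{\gamma_{j-1}}$. Hence
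$$G(Q_j,\gamma_j)\ge G(Q_j,\gamma_{j-1})+\frac{1}{4\Delta}I_{\{j\text{ is good}\}}. \tag{3.4}$$

For $b-a\ge40\ell$, summing (3.3) and (3.4) yields
$$\frac{b-a}{16\Delta}\le\lambda+2+(10\lambda+8)\sum_{j=a}^{b-1}\delta_j .$$
For smaller $b-a$, (3.2) holds as soon as $R\ge40\ell$. □

**Proof of Theorem 3.1**

Put
$$m_1=16R^2\lceil\log n\rceil,\qquad m_2=R(\lceil4\ell\rceil+1),\qquad m=m_1+m_2+1 .$$
In a free chain every solution is uniform. By Lemma 2.1, a solution generated not later than $Y_m$ lies in $A$ with probability at most $mT^{9m}|A|2^{-n}$. This also covers all runs with fewer than $m$ records.

Now suppose that $Y_m$ exists. Call component $i$ *settled* if $Y_j(i)$ has the same value for all $m_1<j\le m$. Let $Z$ be the set of vectors that agree with $Y_m$ in all settled components.

If (3.2) holds, then $\sum_{m_1<j<m}\delta_j\ge4\ell$. So $Q_m$ gives probability at most $T^{-4}$ to the opposite value of each settled component. These probabilities cannot increase while the stored solution is in $Z$. Hence, except with probability $nT\cdot T^{-4}\le T^{-2}$, all later solutions lie in $Z$.

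It remains to bound the probability that $Z$ meets $A$. By (3.2) and the Cauchy–Schwarz inequality, we need only consider scripts with
$$\sum_{j\le m_1}\hat\delta_j^2\ge\frac{(m_1/R-2)^2}{m_1}\ge4\log n .$$
In one component of the free chain, $\hat Q_j$ is a martingale and
$$\mathbb E\,\hat Q_{j+1}(1-\hat Q_{j+1})=(1-\hat\delta_j^2)\,\mathbb E\,\hat Q_j(1-\hat Q_j).$$
Therefore $\mathbb E\min(\hat Q_{m_1+1},1-\hat Q_{m_1+1})\le n^{-4}$. Given the first $m_1$ records, every later $Y_j$ has mean $\hat Q_{m_1+1}$. So the component is unsettled with probability at most $(m_2+1)n^{-4}\le1/n$.

By symmetry and independence, a given vector lies in $Z$ with free probability at most $(\frac12+\frac1{2n})^n\le e2^{-n}$. By Lemma 2.1, the probability that (3.2) holds and $Z$ meets $A$ is at most $eT^{9m}|A|2^{-n}$.

Altogether, the left-hand side of (3.1) is at most
$$\frac1T+\exp\left(CR^2\ell\log n\right)\frac{|A|}{2^n}, \tag{3.5}$$
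and $R\le C\Delta\ell$. □

**Corollary 3.1** *Under the assumptions of Theorem 3.1, let $\bar L$ be the average of $L$ over $\{0,1\}^n$. With probability at least $1-2/T$,*
$$\min_{t\le T}L(X_t)\ge\bar L-C\Delta^2\sqrt{n\log n}\,\log^{3/2}T .$$
*If there are at most $2^{n/2}$ optimal solutions and $\Delta^2\log n\log^3T\le cn$, then an optimal solution is found with probability at most $1/T+2^{-n/4}$.*

**Proof**

By the bounded differences inequality [12], the set $\{L\le\bar L-u\}$ has density at most $\exp(-2u^2/(n\Delta^2))$. Apply (3.1) to this set and to the set of optimal solutions. □

Taking $L$ to be minus the size of a cut gives the example in the introduction. The next corollary applies to GBCE/CM with its own tie rule.

**Corollary 3.2** *Let $L$ be as in Theorem 3.1, and let $W(x)$, $x\in\{0,1\}^n$, be independent and uniform on $[0,1)$. Run GBCE/CM on $L+W$, on the graph of Remark 2.1, with a control that sees $W$ only at generated solutions. Then (3.1) holds with $\log^5T$ in place of $\log^3T$, the probability being taken also over $W$.*

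**Proof**

We may assume $\Delta^2\ell^5\le n$. Almost surely $L+W$ is injective, so the algorithm is Algorithm 2.1. In the proof of Lemma 3.2, inequality (3.3) holds for all records, and the gain in (3.4) applies to those that strictly improve $L$. Thus the right-hand side of (3.2) bounds the number of strict improvements between $a$ and $b$.

At a fixed value of $L$, the distinct generated solutions have independent uniform values of $W$. The number of running minima among $T$ such values is a sum of independent indicators with means $1,1/2,\dots,1/T$. It exceeds $10\ell$ with probability at most $T^{-6}$. Hence (3.2) holds with $R\le C\Delta\ell^2$, and (3.5) gives the result. □

## 4 Convergence Rate and Memory Size

We now consider
$$L(x)=\sum_{i=1}^na_i(1-x_i),\qquad a_i\in\{1,\dots,\Delta\}. \tag{4.1}$$
Every linear objective with nonzero integer coefficients of absolute value at most $\Delta$ has this form, after adding a constant and exchanging 0 and 1 in some components.

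In this section $\Delta$ is fixed and constants may depend on it. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly in all other data. We extend $L$ linearly, so that $L(P)$ is the mean of $L$ under $P$. Put $\bar L=L(Q_1)$ and
$$V(P)=\sum_iP(i)(1-P(i)).$$

**Theorem 4.1** *Let $L$ be given by (4.1), let $T\ge n$, and assume one of the following:*

*(i) $K\ge\log^{10}n$ and $K^2\log^3T\le n/\log^3n$;*

*(ii) $K^6\log^7T\le n/\log^3n$.*

*Then, for every control, with high probability none of the first $T$ solutions is optimal.*

We will show that $V$ must decrease long before the optimum is found, that this destroys the correct values of many components, and that these values are not recovered. The last two steps are the subject of the next two lemmas.

**Lemma 4.1** *Let $\log^{10}n\le K\le n$, and let $g=O(\log^2n)$ be a positive integer. Consider a script of length $m$ with $\mathcal M_l\subset(l-gK,l]$ for all $l$. If one component of its free chain satisfies $\mathbb E\,\hat Q_m(1-\hat Q_m)\le3/16$, then*
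$$\mathbb P\{\hat Q_m\le1/n\}\ge c_0,$$
*where $c_0>0$ is an absolute constant.*

**Proof**

*Ancestral lines.* We follow draws from $\hat Q_m$ backwards through the levels $l=m-1,\dots,0$, with $\mathcal M_0=\emptyset$. At level $l$ a *line* is either at some $j\in\mathcal M_l$, where it represents $Y_j$, or at $*$, where it represents a fresh draw from $\hat Q_{l+1}$.

The step from $l$ to $l-1$ has two parts. First, a line at $*$ *jumps* with probability $\hat\delta_l$ to a uniform element of $\mathcal M_l$. Then a line at $l$ moves to $*$. Lines move independently until they occupy the same element of $\mathcal M_l$, and then they merge.

By (2.1) and induction on the level, conditionally independent draws from $\hat Q_m$ can be generated as follows. Start one line at $*$ for each draw, and give independent fair bits to the lines remaining at level 0. Two draws differ with probability $2\mathbb E\,\hat Q_m(1-\hat Q_m)\le3/8$. Hence two lines merge with probability at least $1/4$.

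*A line forgets its starting point.* With probability at least $1/2$, a jump at level $l$ lands on an index at most $l-\lfloor K/2\rfloor$. The line cannot jump again before passing that level. In $gK$ steps there are at most $3g+1$ such long jumps, so the expected number of all jumps is at most $8g$.

Let $b=a+2gK$, and let $\varphi$ be a function of the position at level $a$ with values in $[0,1]$. Let $q_l$ be its expectation for a line at $*$ at level $l$. Let $y_j$ be its expectation for a line at $j$, so that $y_j=q_{j-1}$ for $j>a$. With $\bar y_l=K^{-1}\sum_{j\in\mathcal M_l}y_j$ we have
$$q_l=(1-\hat\delta_l)q_{l-1}+\hat\delta_l\bar y_l .$$

Replacing $\varphi$ by $1-\varphi$ if necessary, assume $q_b\ge1/2$. A line started at $*$ at level $b$ visits any given $j$ before level $a$ with probability at most $16g/K$. Therefore
$$1/2\le q_l+16g\,\bar y_l\qquad(a<l\le b).$$
Put $\kappa=1/(64g)$. For each such $l$, either $q_l\ge1/4$ or $\bar y_l\ge\kappa$. In both cases $q_l\ge\min(q_{l-1},\kappa)$.

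At $l=a+gK$ all elements of $\mathcal M_l$ exceed $a$, so the same alternative shows that one of $q_a,\dots,q_{a+gK}$ is at least $\kappa$. Consequently $q_l\ge\kappa$ for $a+gK\le l\le b$, and the expectation of $\varphi$ is at least $\kappa$ from every position at level $b$.

Thus every $2gK$ steps contract total variation distance by a factor $1-\kappa$. After $2gK\lceil64g\log K\rceil$ steps the distance between any two starting positions is at most $1/K$. During these steps a line makes $O(g^2\log K)$ jumps on average. Each jump hits another given line with probability at most $1/K$.

Let $\pi(a,b)$ be the probability that two lines at $*$ at level $b$ merge by level $a$. It follows that, for *any* two unmerged lines at level $b$, the corresponding probability differs from $\pi(a,b)$ by at most
$$\eta=Cg^2\log K/K=O(\log^{-5}n).$$
We take $\eta\ge2/K$. The Markov property also gives $\pi(a,b')\le\pi(a,b)+\eta$ for $a\le b'\le b$.

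*Many lines merge quickly.* Let $\Lambda$ be a power of two between $1000\log n$ and $2000\log n$, and put $p=\Lambda^{-4}$. Then $\eta\le p/2$.

Starting from the top, divide the levels into windows, ending each as soon as its value of $\pi$ reaches $p$. One step adds at most $2/K$, so that value is at most $p+\eta$. Any two lines merge in a complete window with probability between $p/2$ and $2p$. In the last, incomplete window they merge with probability at most $2p$. Since the total probability is at least $1/4$, there are at least $1/(10p)$ complete windows.

Consider $k$ lines, $2\le k\le\Lambda$, and let $u$ be the probability of at least one merger among them in a complete window. Perform simultaneous jumps one at a time. After the first merger, another occurs in the window with probability at most $\binom k2(p+4\eta)\le3p\binom k2$. Counting merged pairs, we obtain
$$\binom k2\frac p2\le u\left(1+3p\binom k2^2\right)\le2u .$$
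So $u\ge k(k-1)p/8$.

Let $S$ and $S'$ be the numbers of lines before and after a complete window. If $S>\Lambda$, apply the last bound to $\lfloor S/\Lambda\rfloor$ disjoint groups. In all cases, for every $2\le k\le\Lambda$,
$$\mathbb E[S'\mid S]\le S-\frac p{16}S(\min(S,\Lambda)-1)\le S-\frac p{16}(k-1)(S-k). \tag{4.2}$$

Start with $n^2$ lines. By (4.2) with $k=\Lambda$, after $\lceil1/(25p)\rceil$ windows we have $\mathbb ES\le2\Lambda$. Also by (4.2), if $\mathbb ES\le4k$, then $\mathbb ES\le2k$ after at most $65/(pk)$ more windows. Apply this for $k=\Lambda/2,\Lambda/4,\dots,2^{12}$. This takes fewer than $1/(25p)$ windows in total. Hence $\mathbb ES\le2^{13}$ at level 0.

Finally, by Jensen's inequality,
$$2^{-2^{13}}\le\mathbb E\,2^{-S}=\mathbb E(1-\hat Q_m)^{n^2}\le\mathbb P\{\hat Q_m\le1/n\}+e^{-n}.\qquad\square$$

We next note that $L(P)$ is almost monotone. Let $\rho$ be the positive part of $L(\bar Y)-L(P)$ when the memory is first filled. Records only decrease this difference, and an update that raises $L(P)$ decreases it by the same amount, without making it negative. Hence
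$$L(P_{t'})\le L(P_t)+\rho\qquad(t\le t'). \tag{4.3}$$

**Lemma 4.2** *Let $L$ be given by (4.1), let $\ell\le n$, and fix $0<\nu\le n$. With high probability the following holds for all $t_0>K$. Among the components in $B=\{i:P_{t_0}(i)\le\nu/n\}$, at most*
$$CK\sqrt{n\ell}\,(\nu+\ell)\log n$$
*equal 1 in some solution that is stored just before time $t_0$ or at any later time up to $T$.*

**Proof**

The *smoothing time* between two solutions is the sum of $-\log(1-\alpha)$ over the updates between them.

First we bound the number of records in a period of smoothing time less than 1. Put $w=\Delta\sqrt{n\ell}$. By Hoeffding's inequality, with high probability $|L(X_t)-L(P_t)|\le w$ for all $t$. In particular $\rho\le w$.

Every stored value is then at least the running minimum of $L(P)$ minus $w$. So an update lowers this minimum by at most $\alpha w$. Together with (4.3), this shows that the values generated in the period lie in an interval of length $4w$. Since they are integers, the period contains at most $K(4w+1)$ records.

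Now consider the solutions stored just before $t_0$. Those generated at least one unit of smoothing time earlier each have weight at least $(1-e^{-1})/K$ in $P_{t_0}$. Together they contain at most $2K\nu$ ones in $B$.

For any other stored $X_t$ we have $P_t\le eP_{t_0}$, so $B\subset\{i:P_t(i)\le e\nu/n\}$. This last set is determined before $X_t$ is drawn. By Chernoff's bound, with high probability every $X_t$ has at most $5\nu+3\ell$ ones in it.

Finally, let $t\ge t_0$, and let $s$ be the smoothing time since $t_0$. Consider the components of $B$ that have been 0 in all solutions stored since just before $t_0$. Their probabilities sum to at most $\nu e^{-s}$. The number $H$ of ones of $X_t$ among them therefore satisfies $\mathbb E\,e^{(s+1)H}\le e^{e\nu}$, conditionally on the past. With high probability, for all $t_0$ and $t$,
$$H\le\frac{e\nu+3\ell}{s+1}.$$
In particular $H=0$ once $s\ge e\nu+3\ell$. Summing over the records with $s\in[k,k+1)$, and then over $k$, proves the lemma. □

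**Proof of Theorem 4.1**

Put $v=n/8$ in case (i), and $v=C_0K^2\ell^3$, with a large constant $C_0$, in case (ii). Let $m^*$ be the first index with $V(Q_{m^*})<v$.

*Many records are necessary.* Put $M=\lfloor n/(100\Delta^2\ell)\rfloor$. The set $\{L<\bar L-n/4\}$ has density at most $e^{-n/(8\Delta^2)}$. By Lemma 2.1, with high probability every solution generated not later than $Y_M$ satisfies
$$L\ge\bar L-n/4\ge n/4. \tag{4.4}$$
So we need only consider runs with at least $M$ records.

*The size of an improvement.* We use the Cramér–Feller theorem [6]. Let $F$ be a sum of independent variables, each within $\Delta$ of its mean, and let its variance $\sigma^2$ be sufficiently large. With $\Phi$ the standard normal distribution function, uniformly for $0\le z\le(\sigma/\Delta)^{1/3}$,
$$\mathbb P\{F\le\mathbb EF-z\sigma\}=\Phi(-z)\left(1+O\big(\Delta(1+z^3)/\sigma\big)\right).$$
Let $\sigma_j^2$ be the variance of $L$ under $Q_j$. For $j<m^*$ we have $\sigma_j^2\ge v\ge C_0\ell^3$. Hence, for all $z\le7\sqrt\ell$, the probability $Q_j\{L\le L(Q_j)-z\sigma_j\}$ is within a factor 3 of $\Phi(-z)$. The same holds with strict inequality.

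Let $\tau_j$ be the largest stored value just before $Y_j$, with $\tau_j=\infty$ for $j\le K$. Define
$$z_j=\frac{L(Q_j)-\tau_j}{\sigma_j},\qquad\beta_j=\min(\tau_j,L(Q_j)),\qquad u_j=\frac{\sigma_j}{\max(z_j,1)} .$$
Since $3T\Phi(-3\sqrt\ell)=o(1)$, with high probability $z_j\le3\sqrt\ell$ for all $j<m^*$. For such a record, conditionally on the past and on its occurrence, the normal tail estimates give
$$\mathbb P\{L(Y_j)\le\beta_j-u_j\}\ge c,\qquad\mathbb P\{L(Y_j)<\beta_j-4u_j\log n\}\le9n^{-4}. \tag{4.5}$$
For the second bound, use $\Phi(-z-s)\le\Phi(-z)e^{-zs-s^2/2}$ with $z=\max(z_j,0)$ and $s=\min(4u_j\sigma_j^{-1}\log n,\,3\sqrt{\log n})$.

Call a record *successful* if the first event in (4.5) occurs. With high probability, among the indices $j\le M$ with $j<m^*$, the second event never occurs, and any $k\ge C\log n$ consecutive records include at least $ck$ successful ones.

A successful record with $j>K$ lowers the sum of the stored values by at least $u_j\ge\frac13\sqrt{v/\ell}$. That sum lies between 0 and $K\Delta n$. Hence $m^*$ exists and
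$$m^*\le CKn\sqrt{\ell/v}\le M, \tag{4.6}$$
where the last inequality holds in case (ii) by the choice of $C_0$.

*Case (ii).* Put $\nu=20\Delta v$ and $B=\{i:Q_{m^*}(i)\le\nu/n\}$. Since $V(Q_{m^*})<v$, at most $n/(10\Delta)$ components have probability in $(\nu/n,1/2]$. The components with probability above $1/2$ contribute at most $2\Delta v=o(n)$ to $L(Q_{m^*})$. By (4.4), $L(Q_{m^*})\ge n/4$, so $|B|\ge n/(10\Delta)$.

By Lemma 4.2, only $O(K^3\ell^{7/2}\sqrt n\log n)=o(n)$ components of $B$ equal 1 in $Y_{m^*}$ or a later record. The first optimal solution would be a record with all components equal to 1. So none is generated.

*Case (i).* We first show that no record stays in the memory for long. Here $\sigma_j$ is of order $\sqrt n$ for all $j<m^*$. By Chebyshev's inequality, $\rho\le\sqrt n$ with high probability.

Suppose $Y_j$ is still stored when $Y_l$ appears, where $j<l<m^*$. Then
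$$\tau_l\ge L(Y_j)\ge\beta_j-4u_j\log n. \tag{4.7}$$
By (4.3), $L(Q_l)\le L(Q_j)+\sqrt n$. Together with (4.7), this gives $z_l\le C\max(z_j,1)\log n$, and so
$$u_l\ge cu_j/\log n .$$
We also have $\beta_l\le\beta_j+Cu_j$. Indeed, if $z_j\ge0$, then $\beta_l\le\tau_l\le\tau_j=\beta_j$. Otherwise $\beta_j=L(Q_j)$ and $u_j=\sigma_j\ge\sqrt{n/8}$.

Thus, while $Y_j$ is stored, the first successful record written to a cell leaves a value at most $\beta_j+Cu_j$ there. Each further one lowers that value by at least $cu_j/\log n$. By (4.7), each cell receives at most $C\log^2n$ successful records during this period. Hence $\mathcal M_l\subset(l-gK,l]$ for all $l<m^*$, with $g=O(\log^2n)$.

For a script of length $m$ with this property, consider the event
$$V(\hat Q_m)\le n/8+1\quad\text{and}\quad|\{i:\hat Q_m(i)\le1/n\}|<c_0n/2 .$$
Its free probability is at most $e^{-cn}$. If $\mathbb E\,\hat Q_m(i)(1-\hat Q_m(i))>3/16$, this follows from Hoeffding's inequality applied to the first condition. Otherwise it follows from Lemma 4.1 and Hoeffding's inequality applied to the second.

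By (4.6), $m^*\ell\le CK\sqrt n\,\ell^{3/2}=o(n)$. Lemma 2.1 and (2.2) now show that, with high probability, at least $c_0n/2$ components satisfy $Q_{m^*}(i)\le2/n$.

By Lemma 4.2 with $\nu=2$, only $O(K\sqrt n\,\ell^{3/2}\log n)=o(n)$ of them equal 1 in $Y_{m^*}$ or a later record. So the optimum is not generated. □

The next theorem shows that the exponents in case (i), and the exponent 3 in Theorem 3.1, cannot be improved.

**Theorem 4.2** *For every $1\le K\le n$ there is a control, depending only on $n$, $K$, $\Delta$ and the current $P$, with the following property. For every $L$ of the form (4.1), with high probability the optimum is among the first $T$ solutions, where*
$$\log T\le C\left(\log n+\left(\frac{n\log^4n}{K^2}\right)^{1/3}\right).$$

**Proof**

Choose a large constant $C_2$ and then a larger constant $C_1$. Put
$$\lambda=C_1\max\left(\log n,(n\log^4n/K^2)^{1/3}\right),\qquad N=\lceil e^\lambda\rceil,\qquad\alpha=\frac{C_2\log n}{\lambda}\le\frac12 .$$
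Use these parameters while $V(P)>16\Delta\lambda$, and use smoothing parameter 0 afterwards. Below, $C$ does not depend on $C_1$ or $C_2$.

We analyse the auxiliary algorithm that averages the $K$ best solutions of the *current sample*. We show that, with high probability, it reaches the switch within $t_1=\lceil6\sqrt{\Delta n/\lambda}/\alpha\rceil\le n$ iterations and coincides with Algorithm 2.1 until then.

*No correct value is lost.* Fix $i$ and rank the sample by $L$ with term $i$ omitted, preferring earlier solutions in ties. The number of ones in component $i$ among the first $K$ is binomial with parameters $K$ and $P(i)$. Restoring term $i$ can only increase this number.

The maximal form of Hoeffding's inequality now shows that $P(i)$ falls below $1/4$ within $t_1$ iterations with probability at most $\exp(-K/(8\alpha^2t_1))\le n^{-2}$. So we may work with distributions satisfying $P(i)\ge1/4$ for all $i$.

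*Tail estimates.* For such a $P$, put $\mu=L(P)$ and
$$J_P(k)=\sup_{\theta\ge0}\left(-\theta k-\log\mathbb E_Pe^{-\theta L}\right).$$
This function is convex and non-increasing, vanishes for $k\ge\mu$, and satisfies $P\{L\le k\}\le e^{-J_P(k)}$. We need three further facts:
$$\frac{(\mu-k)^2}{2\Delta\mu}\le J_P(k)\le\frac{4(\mu-k)^2}{\mu}\qquad(0\le k\le\mu), \tag{4.8}$$
$$P\{L<k\}\ge n^{-C}e^{-J_P(k)}\qquad(k=1,2,\dots), \tag{4.9}$$
$$J_{(1-\alpha)P+\alpha\bar Y}\big((1-\alpha)k+\alpha L(\bar Y)\big)\le(1-\alpha)J_P(k). \tag{4.10}$$

The lower bound in (4.8) follows from $\log\mathbb E_Pe^{-\theta L}\le-\theta\mu+\theta^2\Delta\mu/2$. For the upper bound, multiply each $1-P(i)$ by $k/\mu$. The resulting distribution has mean $k$, so its Kullback–Leibler divergence from $P$ bounds $J_P(k)$. In each component, bound that divergence by the $\chi^2$-divergence.

For (4.9), assume $P\{L<k\}<1/2$. Tilt $P$ by $e^{-\theta L}$ so that this probability becomes $1/2$. Take two independent solutions from the tilted product distribution, and change the first into the second one component at a time. Each intermediate vector has the tilted distribution. With probability at least $1/4$, one of them has its value in $[k,k+\Delta)$. Undoing the tilt gives
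$$P\{k\le L<k+\Delta\}\ge e^{-J_P(k)}/(4n).$$
Correcting one wrong component shows that $P\{L\le j\}\le(1+3n)P\{L\le j-1\}$ for integers $j\ge1$. Applying this $\Delta$ times proves (4.9).

Inequality (4.10) holds because $\log\mathbb E_Pe^{-\theta L}$ is concave in $P$ and is at least $-\theta L(\bar Y)$ at $P=\bar Y$.

*Progress.* Consider an iteration before the switch, so that $\mu\ge V(P)>16\Delta\lambda$. Let $b$ and $\gamma$ be the best and the $K$-th best values in the sample. Except with probability $O(n^{-2})$,
$$P\{L\le b\}\ge n^{-2}/N,\qquad P\{L<\gamma\}\le n^2/N .$$
The first bound gives $J_P(b)\le\lambda+3\log n\le2\lambda$. By (4.8), $\mu-b\le2\sqrt{\Delta\lambda\mu}\le\mu/2$.

The second bound and (4.9) give $J_P(\gamma)\ge\lambda-C\log n\ge\lambda/2$. By (4.8), $\mu-\gamma\ge\sqrt{\lambda\mu/8}$. Hence the update lowers $\sqrt\mu$ by at least $\alpha\sqrt\lambda/6$, and the switch occurs within $t_1$ iterations.

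*Each sample replaces the whole memory.* By convexity,
$$\frac{\gamma-b}{\mu-b}\le1-\frac{J_P(\gamma)}{J_P(b)}\le\frac{C\log n}{\lambda}.$$
Define $k$ by $(1-\alpha)k+\alpha L(\bar Y)=b$. Since $b\le L(\bar Y)\le\gamma$, we have $k=(1-\varepsilon)b+\varepsilon(2b-\mu)$ with $0\le\varepsilon\le C\log n/\lambda$. By (4.8), $J_P(2b-\mu)\le64\Delta\lambda$. Convexity then gives $J_P(k)\le\lambda+C\log n$.

By (4.10), the next distribution $P'$ satisfies
$$J_{P'}(b)\le\lambda-(C_2-C)\log n .$$
For large $C_2$, (4.9) gives $P'\{L<b\}\ge n^2/N$. Except with probability $e^{-cn^2}$, the next sample therefore contains at least $K$ solutions strictly better than $b$. By induction, the two algorithms coincide until the switch.

After the switch, each solution is optimal with probability $\prod_iP(i)\ge e^{-8V(P)}\ge e^{-128\Delta\lambda}$. A further $ne^{128\Delta\lambda}$ solutions contain the optimum with high probability. □

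**Corollary 4.1** *Let $L$ be given by (4.1), with $\Delta$ fixed. Let $T^*$ be the least number of solutions with which some control finds the optimum with probability at least $1/2$. For $K=1$ and for $\log^{10}n\le K\le\sqrt n$,*
$$\left(\frac n{K^2}\right)^{1/3}\log^{-C}n\ \le\ \log T^*\ \le\ \left(\frac n{K^2}\right)^{1/3}\log^{C}n .$$
*Moreover, $T^*$ is polynomial in $n$ if $K\ge\sqrt{n\log n}$, and superpolynomial whenever $K=o(\sqrt n/\log^3n)$.*

**Proof**

The upper bounds follow from Theorem 4.2. The displayed lower bound follows from Corollary 3.1 and Theorem 4.1(i). It is trivial when no $T\ge n$ satisfies (i), because then $(n/K^2)^{1/3}\le\log^2n$. For the last assertion, use Theorem 4.1(i) when $K\ge\log^{10}n$ and Theorem 4.1(ii) otherwise. □

## 5 Conclusion

Storing the best solution gives the CE method its convergence guarantee, but it also limits its speed. For Algorithm 2.1 with $K=1$, no choice of the parameters improves on blind search by more than a quasi-polynomial factor on any integer objective with bounded differences. On linear objectives with bounded nonzero integer coefficients, polynomial time requires, and is attained with, a memory of size $n^{1/2+o(1)}$.

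Several cases remain open. For $2\le K<\log^{10}n$ we proved only $\log T^*\ge n^{1/7-o(1)}$, against the upper bound $n^{1/3+o(1)}$. We do not know whether Theorem 3.1 extends to $K>1$ for nonlinear objectives. The proofs also use the independence of the components, so they do not cover sequential tour generation for the travelling salesman problem.
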